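# A Purely Multiplicative Guarantee for Learning in Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient algorithms for learning in stochastic games approach the value up to an additive error, and the time they need grows with the largest payoff. We ask whether an agent can secure a $1-\phi$ fraction of the value in a time that does not depend on the payoffs at all. We show that it can, for arbitrary non-negative payoffs, without seeing the adversary's actions or knowing their number. In a single-controller game with $N$ states, $k$ actions and hitting time $D$, $\tilde O(Dk^2/\phi^2)$ steps suffice when the transitions are known, and $\tilde O(Dk(k+N^2)/\phi^2)$ steps suffice when they are not. An adversary who hides columns can force $\Omega(Dk^2/\phi^2)$ steps with only two states. We also prove a polynomial bound for general stochastic games of bounded diameter.

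## 1 Introduction

In a stochastic game (SG) [16], an *agent* and an *adversary* play a sequence of zero-sum matrix games, and their actions determine both the payoff and the distribution of the next game. If only the agent's action affects the next game, we have a *single-controller stochastic game* (SCSG). An agent who knows the model can guarantee a long-run average payoff $v$, the value. The learning problem is to approach $v$ without this knowledge.

Brafman and Tennenholtz [3], building on Kearns and Singh [10], gave a polynomial time solution for SCSGs with non-negative payoffs. Their guarantee has the form $(1-\phi)(Opt-2\epsilon)$, so it contains two losses. The multiplicative loss pays for continual sampling, which protects the agent from columns that the adversary has kept hidden. The additive loss is measured against the largest payoff $P_{max}$, and the running time is polynomial in $P_{max}/\epsilon$. The R-max algorithm [4] removed the multiplicative loss, and later work has concentrated on the additive one.

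We ask the opposite question. *Can we keep the multiplicative loss and remove the additive one, together with all dependence on $P_{max}$? If so, how many steps does this take?* Raising an entry of a game matrix never lowers the value, so it is natural to want a guarantee that does not deteriorate when entries are raised.

Large entries cannot simply be ignored. The $k\times k$ diagonal game with entries $1,M,\dots,M$ has value $1/(1+(k-1)/M)$, so entries as large as $kv/\phi$ still matter. In a repeated matrix game with $v$ roughly known, one can cap the payoffs at this level and apply Exp3 [2]. This gives the guarantee in expectation after $\tilde O(k^2/\phi^3)$ steps. We show that the true answer is $k^2/\phi^2$, up to logarithms, and that it can be attained with high probability and with no knowledge of $v$. For SCSGs with known transitions the answer is $Dk^2/\phi^2$, where $D$ is the hitting time. The same holds with unknown transitions when there are at most $\sqrt k$ states. For comparison, a repeated game with $P_{max}=O(v)$ needs only $\tilde O(k/\phi^2)$ steps [2].

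To our knowledge, no earlier learning guarantee for these games is independent of $P_{max}/v$. The regret bounds for average-reward SGs [19], for episodic SGs with an unobserved adversary [18, 11], and for matrix games [20] assume bounded payoffs. Scale-free algorithms [6] need not know $P_{max}$, but their regret is proportional to it. Multi-scale algorithms [5] use known ranges for the individual actions. Independence of the largest entry is familiar for positive linear programs [12], where the matrix is given. Universal portfolios [7] yield it for the expected payoff of a repeated game if a whole column is displayed at each step. Our agent sees one entry.

Sections 2 and 3 describe the model and its parameters, and Section 4 states the results. Sections 5 and 6 treat local and global exploration, and Section 7 assembles the algorithm. Section 8 proves the lower bound, and Section 9 covers general SGs. Section 10 concludes. Appendix A collects the probabilistic facts we use.

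## 2 Preliminaries

**Definition 1** *An SG has $N$ states, $k$ actions for the agent, and a finite set of actions, of any size, for the adversary. It is specified by:*

- **Stage games:** *a payoff $r(s,a,b)\ge 0$ to the agent for each state $s$, row $a$ and column $b$.*
- **Transitions:** *a distribution $P(\cdot|s,a,b)$ of the next state.*

*It is an SCSG if $P$ does not depend on $b$.*

At step $t$ the players act simultaneously. The agent observes the state $s_t$ and its own payoff $X_t$, and nothing else. The adversary knows the game, the agent's algorithm and the whole history. We write $G_t=X_1+\dots+X_t$. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides logarithms of $N,k,D,1/\phi$ and $1/\delta$. Neither hides any dependence on the payoffs or on the number of columns.

As in [3], our SCSGs are ergodic. Each stationary policy then has a unique stationary distribution $\nu(s,a)$ on state-action pairs, with marginal $\nu(s)$. The agent has an optimal stationary policy $\pi^*$ [14], with distribution $\nu^*$. Since the adversary cannot affect the transitions,

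$$v=\sum_s\nu^*(s)w^*(s),\qquad w^*(s)=\min_b\sum_a\pi^*(a|s)\,r(s,a,b).$$

## 3 The Measure of Complexity

The parameter used in [10, 3] is the $\epsilon$-return mixing time. It cannot support a multiplicative guarantee. Suppose that, whatever is played, the next state is 2 with probability $p$ and 1 otherwise, and that these states pay $1/p$ and $0$ respectively. The value is 1 and the $\epsilon$-return mixing time is at most $\lceil1/\epsilon\rceil$. Yet from state 1 we have $G_t=0$ with probability at least $1-pt$. The parameter must therefore say how quickly states can be reached. We use versions of the two assumptions of [19].

**Definition 2** *Let $D$ be a positive integer. An SCSG has* hitting time *at most $D$ if, under every stationary policy and for all states $s,s'$, the first arrival at $s'$ from $s$ takes at most $D$ steps in expectation. For $s=s'$ this means the first return. An SG has* diameter *at most $D$ if, for every $s'$, the agent has a stationary policy that reaches $s'$ in at most $D$ expected steps, from every state and against every adversary.*

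Every ergodic SCSG has a finite hitting time. Hitting time at most $D$ implies $\nu(s)\ge1/D$ for every stationary policy, and hence $N\le D$.

The same example shows why the entries must be deterministic, as they are in [3]. It is also essential that the benchmark is the value. If a single step has an enormous payoff in a random row, the best row in hindsight collects it, while the agent does so with probability $1/k$.

## 4 The Main Theorems

**Theorem 1** *There is an algorithm with inputs $N,k,D,\delta$ such that in every SCSG with hitting time at most $D$, against every adversary, with probability at least $1-\delta$,*

$$G_t\ \ge\ v\cdot\Big(t-O\big(\sqrt{Kt\ln^3(2Dkt/\delta)}\big)\Big)\qquad\text{for all }t\ge1 .$$

*Here $K=Dk(k+N^2)$, or $K=Dk^2$ if the algorithm is also given $P$. In particular, $G_t\ge(1-\phi)vt$ for all $t\ge\tilde O(K/\phi^2)$. The first $t$ steps require a number of arithmetic operations and linear programs polynomial in $N,k,D,t$.*

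**Theorem 2** *There is a constant $c>0$ with the following property. Let $D\ge2$, $0<\phi\le1/24$ and $D/\phi^2\le T\le cDk^2/\phi^2$. For every algorithm there are a two-state SCSG, with hitting time at most $D$ and $k$ actions per player, and an adversary, such that $G_T<(1-\phi)vT$ with probability at least $1/2$. This holds even if the agent is told $P$, $v$ and $P_{max}$ and observes the adversary's actions.*

**Theorem 3** *There is an algorithm with the same inputs and computational bound such that in every SG of diameter at most $D$, against every adversary, with probability at least $1-\delta$, we have $G_t\ge(1-\phi)vt$ for all $t\ge\tilde O(ND^4k^2/\phi^5+N^2D^9k^2/\phi)$.*

Three observations underlie Theorem 1.

1. For non-negative numbers, $\sum_a u_ax_a\ge y$ implies $\sum_a\min\{u_ax_a,y\}\ge y$. So the *contribution* of a row to a mixed strategy can be capped without loss, even though its payoff cannot. The agent learns a cap for each state along with its policy (Section 5).

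2. An unknown share of the value may sit in a rarely visited state. We therefore need a simulation lemma that controls the *relative* error of every stationary probability (Section 6).

3. The caps require an upper bound on $v$, and a loose bound is costly. The agent derives its bound from what it has already earned. A loose bound then comes with a surplus that pays for it (Section 7).

## 5 Local Exploration with Unbounded Payoffs

We first suppose that the agent has an upper bound on the value.

**Definition 3** *A procedure that receives a horizon $n$ and a* hint *$V>0$ has* shortfall *$\Lambda(n)$, with failure probability $\delta$, if the following holds whenever $V\ge v$. From every initial state and against every adversary, with probability at least $1-\delta$, we have $G_t\ge vt-V\Lambda(n)$ for all $t\le n$.*

This section and the next construct a procedure, CAP, with shortfall $O(\gamma n)$, where

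$$L=\ln(6N^2kDn/\delta),\qquad \gamma=L\sqrt{K/n},\qquad \eta=\frac{\gamma}{3kD}.$$

We divide all payoffs by $V$, so that $v\le1$. We assume $\gamma<1/10$, since otherwise any behavior has shortfall $n\le10\gamma n$. Because $\gamma^2n=KL^2$,

$$D,\quad kL/\eta,\quad KL^2/\gamma\quad\text{are all }O(\gamma n),\qquad\text{and}\qquad \ln(2N/\eta)\le L.\tag{1}$$

Play is divided into *cycles*, each ending on a return to the initial state. At the start of cycle $c$ the agent holds a set $\mathcal P_c$ of candidate transition functions, defined by intervals for their entries. These sets decrease with $c$. If $P$ is known then $\mathcal P_c=\{P\}$. In the analysis we let the last cycle run to its end, and we stop all sums if a cycle begins with $P\notin\mathcal P_c$. Section 6 shows that this is unlikely.

**Definition 4** *A* plan *for cycle $c$ is a pair $\xi=(u,z)$ such that:*

1. *$u(s,a)\ge\eta$, and $\mu(s,a)=u(s,a)+2\eta$ is a stationary state-action distribution for some $P'\in\mathcal P_c$.*
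2. *$z(s)\ge1/N$ and $\sum_sz(s)=2$.*

Here $z(s)$ is the cap at $s$, and the term $2\eta$ is forced local exploration, in the spirit of [3]. The set $\Omega_c$ of plans is a polytope, since the constraints are linear in $z$ and the variables $\mu(s,a)P'(s'|s,a)$, as in [15]. Define

$$\Psi(u,z)=\sum_s z(s)\Big(\ln z(s)+\sum_a\ln\frac{z(s)}{u(s,a)}\Big).$$

This function is convex. For fixed $z$ it is the logarithmic barrier of [8], with each state weighted by its cap. The weighting keeps $N$ out of the bound for known transitions.

Each step $t$ produces a linear function $\ell_t$ on plans, called its *score*. Cycle $c$ of CAP is as follows.

1. Let $J_c$ be the sum of the scores from earlier cycles, minus $\Psi/\eta$. Choose $\xi_c=(u,z)\in\Omega_c$ with $\nabla J_c(\xi_c)\cdot(\xi-\xi_c)\le1/n$ for all $\xi\in\Omega_c$. Set $\beta(s)=0$ for every $s$.
2. Until the cycle ends, play $a$ in state $s$ with probability $\mu(s,a)/\mu(s)$.
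3. After a step $t$ with state $s$ and action $a$, put $\omega_t=(1-\beta(s))^2$ and
$$\ell_t(u',z')=\frac{\omega_t}{u(s,a)+\eta}\cdot\begin{cases}X_t\,u'(s,a)&\text{if }X_t\,u(s,a)\le z(s),\\ z'(s)&\text{otherwise.}\end{cases}$$
Then add $\omega_tq_t$ to $\beta(s)$, where
$$q_t=\frac{\eta}{u(s,a)+\eta}\cdot\frac{\min\{X_tu(s,a),z(s)\}}{z(s)}.$$

Thus a moderate payoff counts in favor of its row, and a very large one counts in favor of raising the cap. Since $q_t\le1/2$, each $\beta(s)$ stays below 1. The first two derivatives of $J_c$ on $\Omega_c$ are polynomially bounded, whatever the payoffs. The Frank–Wolfe method therefore carries out Step 1 with polynomially many linear programs [9].

The first lemma holds along every history.

**Lemma 1** *For $c\le n$ and $\xi\in\Omega_c$, summing over the steps of the first $c$ cycles,*
$$\sum_tX_t\ \ge\ \sum_t\ell_t(\xi)-O(\gamma n).$$

**Proof:** Fix a cycle with plan $\xi_c=(u,z)$, and another plan $\xi'=(u',z')$. Write $z'(s)=\zeta_sz(s)$ and $u'(s,a)=\rho_{sa}\zeta_su(s,a)$. The Bregman divergence $\Delta=\Psi(\xi')-\Psi(\xi_c)-\nabla\Psi(\xi_c)\cdot(\xi'-\xi_c)$ equals

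$$\sum_sz(s)\Big(\zeta_s\ln\zeta_s-\zeta_s+1+\zeta_s\sum_a(\rho_{sa}-1-\ln\rho_{sa})\Big).$$

We claim that, summing over this cycle,

$$\sum_t\ell_t(\xi')-\Delta/\eta\ \le\ \sum_tX_t.\tag{2}$$

Consider one state $s$. Split the final value of $\beta=\beta(s)$ as $\beta_0+\sum_a\beta_a$, where $\beta_a$ comes from steps with action $a$ in the first case of Step 3, and $\beta_0$ comes from steps in the second case. The contribution of $s$ to the left side of (2) is $z(s)/\eta$ times

$$\zeta_s\Big(\beta_0+\sum_a\big(\beta_a\rho_{sa}-\rho_{sa}+1+\ln\rho_{sa}\big)\Big)-\zeta_s\ln\zeta_s+\zeta_s-1 .$$

Maximizing over the $\rho_{sa}$ bounds the large bracket by $\beta_0-\sum_a\ln(1-\beta_a)\le-\ln(1-\beta)$. Maximizing over $\zeta_s$ then bounds the whole expression by $1/(1-\beta)-1$.

This last quantity starts the cycle at zero. A step that changes the counter from $\beta$ to $\beta+(1-\beta)^2q_t$ raises it by $q_t/(1-(1-\beta)q_t)\le q_t/(1-q_t)$. Since $1-q_t\ge u(s,a)/(u(s,a)+\eta)$,

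$$\frac{z(s)}{\eta}\cdot\frac{q_t}{1-q_t}\le\frac{\min\{X_tu(s,a),z(s)\}}{u(s,a)}\le X_t .$$

This proves (2).

By the choice of $\xi_c$, every $\xi'\in\Omega_c$ satisfies $J_c(\xi')\le J_c(\xi_c)+1/n-\Delta/\eta$. By (2), $J_{c+1}(\xi')$ is then at most $J_c(\xi_c)+1/n$ plus the payoff of cycle $c$. The sets $\Omega_c$ decrease, so induction gives $J_{c+1}(\xi)\le-\Psi(\xi_1)/\eta+1+\sum_tX_t$, where the sum is now over the first $c$ cycles.

Every logarithm in $\Psi$ lies between $-\ln N$ and $\ln(2/\eta)$. Hence $\Psi(\xi)-\Psi(\xi_1)\le2(k+1)\ln(2N/\eta)$, and (1) completes the proof. ∎

We now exhibit a plan with a high score. Let $\nu^U$ be the stationary distribution of uniform play, and put

$$y(s)=(1-\gamma)\nu^*(s)w^*(s),\qquad u^\circ=(1-\gamma)\nu^*+\gamma\nu^U-2\eta,\qquad z^\circ(s)=y(s)+\frac{2-(1-\gamma)v}{N}.$$

Since $\gamma\nu^U(s,a)\ge3\eta$, we have $u^\circ\ge(1-\gamma)\nu^*+\eta$. So $\xi^\circ=(u^\circ,z^\circ)$ is a plan whenever $P\in\mathcal P_c$. Let $R_c$ be the sum of $\omega_ty(s_t)/\mu(s_t)$ over cycle $c$, where $\mu$ comes from $\xi_c$.

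**Lemma 2** *Except with probability $e^{-L}$, for every $c$, the sum of $\ell_t(\xi^\circ)$ over the first $c$ cycles is at least $R_1+\dots+R_c-L/\eta$.*

**Proof:** Condition on the history, on $s_t=s$, and on the adversary's current column, with entries $x_a$. Let $\alpha_a=\min\{x_au^\circ(s,a),y(s)\}\le1$. Every column satisfies $\sum_ax_au^\circ(s,a)\ge y(s)$, so $\sum_a\alpha_a\ge y(s)$.

If $a$ is played, then $\ell_t(\xi^\circ)\ge\omega_t\alpha_a/(u(s,a)+\eta)$ in both cases of Step 3. Using $e^{-x}\le1-x/(1+x)$,

$$E\,e^{-\eta\ell_t(\xi^\circ)}\le1-\sum_a\frac{u(s,a)+2\eta}{\mu(s)}\cdot\frac{\eta\omega_t\alpha_a}{u(s,a)+\eta+\eta\omega_t\alpha_a}\le1-\frac{\eta\omega_ty(s)}{\mu(s)} .$$

Now apply Fact 1. ∎

The shifted denominator plays the same role here as in the implicit exploration analysis of [13].

## 6 Global Exploration with Relative Error

It remains to show that the $R_c$ add up to nearly $vt$. Suppose first that $P$ is unknown. At the start of each cycle, for every pair $(s,a)$ played $m\ge1$ times with empirical transition frequencies $\hat P$, we add the constraints

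$$\Big|\sqrt{P'(s'|s,a)}-\sqrt{\hat P(s'|s,a)}\Big|\le\sqrt{L/m}\qquad\text{for all }s' .$$

By Fact 2, $P$ satisfies all of these constraints except with probability $2N^2kn\,e^{-L}$. In that case every candidate $P'$ satisfies

$$\sum_{s'}\Big(\sqrt{P'(s'|s,a)}-\sqrt{P(s'|s,a)}\Big)^2\le\varepsilon(s,a):=\min\Big\{2,\frac{8NL}{m+1}\Big\},$$

also when $m=0$. If $P$ is known we take $\varepsilon=0$.

For a given cycle, let $\mu$ be the planned distribution and $\nu$ the true stationary distribution of the policy played. We write $\nu(g)$ for the mean of a function $g$ under $\nu$, and put $\chi=D\,\nu(\varepsilon)$.

**Lemma 3** *If $\chi\le1/144$, then $1-4\sqrt\chi\le\nu(s)/\mu(s)\le2$ for every $s$.*

**Proof:** Fix a state $j$. Let $f(s)\in[0,D]$ be the true expected time to reach $j$ from $s$, with $f(j)=0$. If $P^\pi$ is the true transition matrix of the policy, then $1+P^\pi f-f=\mathbf 1_j/\nu(j)$. Averaging under $\mu$, which is stationary for a candidate $P'$, gives

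$$\frac{\mu(j)}{\nu(j)}-1=\sum_{s,a}\mu(s,a)\,(P-P')f(s,a).$$

Let $\sigma^2(s,a)$ be the variance of $f$ under $P(\cdot|s,a)$. With $d=\sqrt{P'}-\sqrt P$ we have $P'-P=2d\sqrt P+d^2$. Centering $f$ and applying Cauchy–Schwarz gives $|(P-P')f|\le2\sqrt{\varepsilon\sigma^2}+\varepsilon D$. By stationarity, Jensen's inequality and $P^\pi f\ge(f-1)_+$,

$$\nu(\sigma^2)\le\nu\big(f^2-(P^\pi f)^2\big)\le2D.$$

Let $\rho=\max_s\mu(s)/\nu(s)$, so that $\mu(s,a)\le\rho\,\nu(s,a)$. A second use of Cauchy–Schwarz gives

$$|\mu(j)/\nu(j)-1|\le\rho\,(2\sqrt{2\chi}+\chi)\le4\rho\sqrt\chi .$$

Choosing $j$ to attain $\rho$ yields $1/\rho\ge1-4\sqrt\chi\ge2/3$. Then $4\rho\sqrt\chi\le1/2$, so $\mu(j)/\nu(j)\ge1/2$ for every $j$. ∎

**Lemma 4** *Except with probability $3e^{-L}$, for every $t\le n$ such that $P$ is still a candidate, the sum of $R_c$ over the cycles completed by step $t$ is at least $vt-O(\gamma n)$.*

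**Proof:** Expectations are conditional on the start of a cycle, and $\bar\tau$ is its expected length. Within a cycle the states and actions form a Markov chain that the adversary cannot influence, so Fact 3 applies. Let $\bar\chi=\min\{\chi,1\}$. We first show that

$$E\,e^{-\eta R_c}\le\exp\big(-\eta\,(1-8\gamma-12\sqrt{\bar\chi})\,v\bar\tau\big).\tag{3}$$

This is trivial if $\chi>1/144$. Otherwise put $g=y/\mu$. Lemma 3 gives $(1-4\sqrt\chi)(1-\gamma)v\le\nu(g)\le2$.

At a visit to $s$, the quantity $1-\omega_t$ is at most twice the sum of $\eta/(u(s,a)+\eta)$ over the earlier visits to $s$ in the cycle. Each such term has conditional mean at most $2k\eta/\mu(s)$. Whatever action produced it, it is followed by at most $2D\nu(s)\le4D\mu(s)$ further visits in expectation. So the expected sum of $1-\omega_t$ over the visits to $s$ is at most $16\eta kD$ times the expected number of visits. Therefore

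$$ER_c\ge(1-16\eta kD)\,\nu(g)\bar\tau .$$

Since $\max g\le D\nu(g)$, Fact 3 also gives $ER_c^2\le10D\nu(g)\bar\tau$. Now (3) follows from $e^{-x}\le1-x+x^2/2$ and $21\eta kD=7\gamma$.

Apply Fact 1 to (3), and use $12\sqrt{\bar\chi}\le\gamma+36\bar\chi/\gamma$. Except with probability $e^{-L}$, the sums over completed cycles satisfy

$$\sum R_c\ge(1-9\gamma)\,v\sum\bar\tau_c-\frac{36}{\gamma}\sum\bar\tau_c\bar\chi_c-\frac L\eta.\tag{4}$$

Next apply Fact 1 to the exponential bound in Fact 3, with $\lambda=\eta$. The cycle in progress at step $t$ has expected length at most $D$. Hence, except with probability $e^{-L}$,

$$\sum\bar\tau_c\ge(1-\eta D)t-L/\eta-D=t-O(\gamma n).$$

If $P$ is known, this completes the proof.

Otherwise, let $F_c$ be the sum of $\varepsilon(s_t,a_t)$ over cycle $c$, and let $Y_c=\min\{1,F_c\}$. Fact 3 gives $EF_c=\bar\tau\chi/D$ and $EF_c^2\le(2+4\chi)EF_c$. For $0\le\theta\le1$ we have $\min\{1,x\}\ge\theta x-\theta^2x^2/4$. Taking $\theta=1/(3\max\{1,\chi\})$ yields $EY_c\ge\bar\tau\bar\chi/(6D)$. Also $Ee^{-Y_c}\le e^{-EY_c/2}$, so $\sum EY_c\le2\sum Y_c+2L$ except with probability $e^{-L}$.

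Suppose that $(s,a)$ was played $m$ times before cycle $c$ and $m'$ times during it. Since $\min\{1,x\}\le2\ln(1+x)$,

$$Y_c\le16NL\sum_{s,a}\ln\frac{m+m'+1}{m+1}.$$

These sums telescope, giving $\sum Y_c\le16N^2kL^2$. Thus $\sum\bar\tau_c\bar\chi_c=O(DN^2kL^2)=O(KL^2)$. Substituting in (4) and using (1) proves the lemma. ∎

The failure probabilities above total at most $(2N^2kn+4)e^{-L}\le\delta$. Payoffs in an unfinished cycle are non-negative. Lemmas 1, 2 and 4 therefore give:

**Lemma 5** *CAP has shortfall $O(L\sqrt{Kn})$ with failure probability $\delta$.*

## 7 The Algorithm and Its Analysis

We now remove the hint. The algorithm runs in phases of length $T=1,2,4,\dots$, each of which starts afresh. Fix a phase and let $\delta'=\delta/(6T^2)$. Choose $p$ and $Q\ge1$ so that, for all $n\le T$, our procedure has shortfall

$$\Lambda(n)=Q^{1/p}n^{1-1/p}$$

with failure probability $\delta'$. For CAP we take $p=2$ and $Q=O(K\ln^2(2DkT/\delta))$. Section 9 will use $p=5$.

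Let $I=\lceil\log_2\Lambda(T)\rceil$, and let $G$ denote the payoff collected so far in the phase. The phase consists of the following, cut off after $T$ steps.

1. Play uniformly at random for $t_0=2D\lceil2k\ln(1/\delta')\rceil$ steps.
2. For $i=0,\dots,I-1$, run the procedure for $n_i=\max\{\lceil2^pQ\rceil,2^{i+1}\}$ steps with hint $V=G/2^i$.
3. Run the procedure with horizon $T$ and hint $V=G/2^I$.

If a hint is zero, or CAP has no plan available, the agent plays arbitrarily.

**Lemma 6** *Suppose that Step 1 takes $t_0$ steps and collects at least $v$ with probability at least $1-\delta'$. Then with probability at least $1-\delta/(2T)$, for all $t\le T$, the first $t$ steps of the phase pay at least $v(t-t_1)$, where $t_1=t_0+O(Q\ln(2T)+\Lambda(T))$.*

**Proof:** We may assume that $v>0$ and $\Lambda(T)\le T$. Let $t_1=t_0+\sum_in_i$, which has the stated size. We may also assume $t_1<T$. There are at most $I+2\le3T$ possible failures, each of probability at most $\delta'$. Suppose that none occurs.

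We claim that $G\ge2^iv$ when run $i$ begins, so that its hint is valid. This holds for $i=0$. Since $\Lambda(n_i)\le n_i/2$, the total $G'$ after run $i$ satisfies $G'\ge G+vn_i-Gn_i/2^{i+1}$. Using $n_i\ge2^{i+1}$ and $G\le G'$,

$$vn_i\le G'+G\Big(\frac{n_i}{2^{i+1}}-1\Big)\le G'\,\frac{n_i}{2^{i+1}} .$$

So $G'\ge2^{i+1}v$, as claimed.

In particular, the hint in Step 3 is valid. If $G$ is the total when that step begins, then the total at any time $t\ge t_1$ is at least $G+v(t-t_1)-G\Lambda(T)/2^I\ge v(t-t_1)$. ∎

**Proof of Theorem 1:** Some state has $w^*(s)\ge v$, and every column there contains an entry of at least $v$. Under uniform play, each window of $2D$ steps includes a move in that state with probability at least $1/2$. It therefore includes a payoff of at least $v$ with probability at least $1/(2k)$. So Step 1 satisfies the hypothesis of Lemma 6.

Payoffs are non-negative, so $t_1$ may be replaced by

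$$\min\{T,t_1\}=O\Big(\sqrt{KT\ln^3(2DkT/\delta)}\Big).$$

The phases begun by step $t$ have lengths $T\le t$. Summing these losses over them gives the stated bound, and the failure probabilities sum to at most $\delta$. ∎

## 8 The Cost of Hidden Columns

In the following game the adversary has many columns that are harmless once the agent knows the right reply. Each reply is expensive to find.

**Proof of Theorem 2:** Put $m=\lfloor\phi\sqrt{T/D}\rfloor$, $M=mD/\phi$ and $d=D-1$. Then

$$1\le m\le\sqrt c\,k,\qquad mM\le\phi T,\qquad T\le4m^2D/\phi^2 .$$

*The game.* Play starts in an *idle* state, which pays nothing and moves to an *active* state with probability $1/d$. In the active state, one *safe* row moves to the idle state with probability $1/d$. The other $k-1$ rows are *risky* and always move there. The hitting time is at most $D$.

In the active state, the *ordinary* column pays 1 in the safe row and 0 elsewhere. *Hidden* column $j$, for $1\le j\le m$, pays $M$ in row $\sigma(j)$ and 0 elsewhere, where $\sigma$ is a uniformly random injection into the risky rows. The remaining columns copy the ordinary one. Neither $P$, $v$ nor $P_{max}$ depends on $\sigma$.

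*The adversary.* Say that a hidden column is *hit* when it pays $M$. At each active step the adversary privately tosses a coin with heads probability $24\phi$. On heads it plays the first hidden column not yet hit, if there is one. In all other cases it plays the ordinary column. Hits therefore pay at most $mM\le\phi T$ in total.

*Accounting.* Let $h$ equal $d/2$ in the active state and 0 in the idle state. Given the actions, $X_t+Eh(s_{t+1})-h(s_t)$ equals $1/2$, with the following corrections:

- subtract 1 if the safe row meets a hidden column;
- subtract $D/2$ if a risky row is played;
- add $M$ for a hit.

The policy that plays each $\sigma(j)$ with probability $1/M$, and the safe row otherwise, makes the mean of this quantity at least $1/2-mD/(2M)$ against every column. Thus $v\ge(1-\phi)/2$. Call the run *successful* if $G_T\ge(1-\phi)vT$. This implies $G_T\ge T/2-\phi T$.

Let $U$ count the meetings of the safe row with a hidden column, and let $W$ count the risky plays. Summing over the steps,

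$$G_T\le T/2-U-DW/2+\phi T+Z,$$

where $Z$ is a sum of $T$ martingale differences, each of variance at most $d/4$. By Chebyshev's inequality, $Z>\phi T$ has probability at most $D/(4\phi^2T)\le1/4$.

In a successful run with $Z\le\phi T$ we have $U+DW/2\le3\phi T$. So $W\le24m^2/\phi$, and hidden columns are played at most $U+W\le3\phi T$ times. There are also at least $G_T-\phi T\ge T/4$ active steps. We distinguish two cases.

*Some hidden column is never hit.* Then the first $\lceil T/4\rceil$ tosses gave at most $3\phi T$ heads, although their mean is at least $6\phi T\ge288$. By Chebyshev's inequality this has probability at most $1/72$.

*All hidden columns are hit.* Call a risky play against a hidden column a *probe*. The coin is independent of the agent's simultaneous move, so the first $24m^2/\phi$ risky plays include at most $576m^2$ probes in expectation. They include more than $10^4m^2$ probes with probability at most $1/16$. Otherwise, at least half of the hidden columns were hit within their first $2\cdot10^4m$ probes.

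When column $j$ comes into use, $\sigma(j)$ is uniform over at least $k-m\ge k/2$ rows, and each failed probe excludes at most one of them. So each column is hit this early with probability at most $4\cdot10^4m/k$. By Markov's inequality, half of them are with probability at most $8\cdot10^4\sqrt c$. This is at most $1/16$ for small $c$.

The probability of success is thus at most $1/4+1/72+1/8<1/2$. The same is then true for some fixed $\sigma$. ∎

For $D=2$ the two states simply alternate. So the bound $\Omega(k^2/\phi^2)$ already holds for repeated matrix games.

## 9 General Stochastic Games

When the adversary also affects the transitions, we run a one-state copy of CAP in each state. Per-state bandit learners are used in [18], and our schedule of updates follows delayed Q-learning [17].

**Definition 5** *A* witness *for $w\in[0,1]$ is a stationary policy $\pi$ and a function $h^*$, with $0\le h^*\le D$, such that for all $s$ and $b$,*

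$$\sum_a\pi(a|s)\Big(r(s,a,b)+\sum_{s'}P(s'|s,a,b)h^*(s')\Big)\ge w+h^*(s).$$

An SG of diameter at most $D$ with $v\le1$ has a witness for $v$. To see this, let $W_\lambda\ge0$ be the discounted value [16]. By first travelling to $s'$, the agent ensures $W_\lambda(s)\ge\lambda^DW_\lambda(s')$, by Jensen's inequality. Hence $\max W_\lambda-\min W_\lambda\le D(1-\lambda)\max W_\lambda$. Along a sequence $\lambda\to1$, the function $(1-\lambda)W_\lambda$ tends to a constant and $W_\lambda-\min W_\lambda$ tends to some $h^*$. Shapley's equation becomes the average-payoff optimality equation, so the constant is $v$. We obtain $v+h^*(s)=\mathrm{val}\,[r+Ph^*](s)$ and $0\le h^*\le Dv$, as required.

**Lemma 7** *There is a procedure such that, in any SG with a witness for $w$, with probability at least $1-\delta$, we have $G_t\ge wt-Q^{1/5}n^{4/5}$ for all $t\le n$. Here $Q=O(ND^4k^2L^2)$, and the procedure need not know $w$.*

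**Proof:** We first extend the one-state case of CAP, with $N=D=1$, to random payoffs $X$. Suppose that a fixed distribution $\pi$ and a number $w'\le V$ satisfy, at every step,

$$\sum_aE\big[\min\{\pi(a)X,V\}\mid\text{history, column, }a\big]\ge w'.\tag{5}$$

Then $m$ steps pay at least $w'm-O(VkL\sqrt m)$, with the same confidence as before. Indeed, Lemma 1 holds along every history. Every cycle is one step, with $\omega_t=\mu(s)=1$. The proof of Lemma 2 applies with $\nu^*=\pi$ and the random quantities $\alpha_a=(1-\gamma)\min\{\pi(a)X/V,1\}$.

Now put $\epsilon=(ND^4k^2L^2/n)^{1/5}$ and $m=\lceil C(kDL/\epsilon)^2\rceil$ for a large constant $C$. The claim is trivial unless $\epsilon<1$ and $m\le n$.

The procedure keeps a target $\kappa$, initially 1, and a function $h$, initially equal to $D$ everywhere. The visits to each state $s$ are grouped into *rounds* of $m$ visits. Each round uses a fresh one-state CAP, with hint $3D$ and failure probability $\delta/n$, on the payoffs $X_t+h(s_{t+1})$. The round *fails* if their average is below $\kappa+h(s)-2\epsilon$. In that case $h(s)$ is lowered by $\epsilon$. If this would make it negative, we instead *reset*: we lower $\kappa$ by $\epsilon$, restore $h\equiv D$, and abandon all rounds in progress.

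While $h\ge h^*$, condition (5) holds at $s$ with $w'=w+h^*(s)$. If some $\pi(a|s)r(s,a,b)$ is at least $D+1$, that term alone suffices. Otherwise no term is capped, and the witness inequality applies. So with probability at least $1-\delta$, every completed round throughout which $h\ge h^*$ has average at least $w+h^*(s)-\epsilon$.

On this event, consider the first time at which $\kappa\le w$. At that time $h\equiv D\ge h^*$. From then on a failure at $s$ implies $h^*(s)<h(s)-\epsilon$. So $h\ge h^*$ persists and there is no further reset. Thus $\kappa>w-\epsilon$ always, and there are $O(1/\epsilon)$ resets.

It follows that, at any time, $O(ND/\epsilon^2)$ rounds have failed, been abandoned, or remain unfinished. The same bound holds for the number of changes to $h$. The quantity $X_t+h(s_{t+1})-h(s_t)$ is always at least $-D$, and it averages at least $w-3\epsilon$ over each of the other rounds. The terms involving $h$ telescope, up to $D$ for each change of $h$ and once more at the end. Therefore

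$$G_t\ge(w-3\epsilon)t-O(ND^2m/\epsilon^2)\ge wt-O(\epsilon n).\qquad∎$$

**Proof of Theorem 3:** After division by the hint, Lemma 7 gives a procedure with shortfall $Q^{1/5}n^{4/5}$. We use it in the algorithm of Section 7, with failure probability $\delta'/(N+1)$ and $Q$ chosen for horizon $T$. Only Step 1 must change, since uniform play may now reach states very slowly. As in [6], we explore by rewarding visits.

For each state $j$ in turn, run Lemma 7 with an artificial payoff of 1 at $j$ and 0 elsewhere, replacing the action chosen at $j$ by a uniform one. Let $f\le D$ be the worst-case expected time to reach $j$ under the policy of Definition 2, with $f(j)=0$. That policy and the function $(D-f)/(D+1)$ form a witness for $1/(D+1)$ in the artificial game. So a run of $n=\lceil(2D+2)^5Q\rceil$ steps, unless it fails, visits $j$ at least $n/(2D+2)\ge k\ln((N+1)/\delta')$ times.

In the real game, let $j$ maximize $h^*$. By the optimality equation, the stage game at $j$ has value at least $v$. Each uniform move there pays at least $v$ with probability at least $1/k$. Thus the hypothesis of Lemma 6 holds with $t_0=O(ND^5Q)$.

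Summing over the phases, up to factors logarithmic in $N,k,D,t$ and $1/\delta$, the loss by step $t$ is at most $v$ times $N^2D^9k^2+(ND^4k^2)^{1/5}t^{4/5}$. The theorem follows. ∎

## 10 Conclusion

The additive loss in the guarantee of [3] can be removed, together with all dependence on the size of the payoffs, once the mixing time is replaced by a measure of reachability. For SCSGs the number of steps required is $Dk^2/\phi^2$, up to logarithmic factors, if the transitions are known or $N\le\sqrt k$. The lower bound comes entirely from hidden columns.

Some gaps remain. We do not know whether the term $DN^2k$ for unknown transitions is necessary. Our algorithms are given $D$. For general SGs the best exponent of $1/\phi$ lies between 2 and 5, and we have not determined it.

## A Probabilistic Bounds

**Fact 1** *Suppose that $E[e^{Y_i}\mid\text{past}]\le e^{y_i}$, where $y_i$ is determined by the past. Except with probability $e^{-L}$, we have $\sum_{i\le j}Y_i\le\sum_{i\le j}y_i+L$ for all $j$.*

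This is Ville's inequality for non-negative supermartingales.

**Fact 2** *If $\hat p$ is the mean of $m$ independent Bernoulli variables with mean $p$, then $|\sqrt{\hat p}-\sqrt p|>\sqrt{L/m}$ has probability at most $2e^{-L}$.*

This follows from the Chernoff bound and $\mathrm{KL}(q\|p)\ge(\sqrt q-\sqrt p)^2$.

**Fact 3** *Consider a cycle of length $\tau$ under a stationary policy with distribution $\nu$, in an SCSG with hitting time at most $D$. Let $\bar\tau=E\tau\le D$.*

1. *From any point of the cycle, the expected number of remaining visits to $s$ is at most $2D\nu(s)$.*
2. *If $F$ is the sum of $g(s_t,a_t)\ge0$ over the cycle, then $EF=\nu(g)\bar\tau$ and $EF^2\le(\max g+4D\nu(g))\,EF$.*
3. *For $0<\lambda<1/D$, we have $Ee^{\lambda\tau}\le\exp(\lambda\bar\tau/(1-\lambda D))$.*

**Proof:** Let $s_0$ be the initial state. We use two standard identities for irreducible chains [1, Chapter 2]. A cycle visits $s$ an expected $\nu(s)\bar\tau$ times. Starting from $s\ne s_0$, the expected number of visits to $s$ before reaching $s_0$ is $\nu(s)$ times the expected round-trip time between $s$ and $s_0$.

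These give the formula for $EF$, and item 1 for $s\ne s_0$. The state $s_0$ is visited once, and $1\le D\nu(s_0)$. Expanding $F^2$ and applying item 1 to the later factor in each product gives the rest of item 2.

Finally, $\tau^j$ is at most $j!$ times the number of sequences $t_1\le\dots\le t_j$ of steps in the cycle. The expected remaining length is always at most $D$, so $E\tau^j\le j!\,\bar\tau D^{j-1}$. Summing the exponential series gives item 3. ∎
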